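# A Short Proof of the Stability and Statistical Guarantees for Model-Uncertainty-Aware Residuals-Based Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-uncertainty-aware residuals-based sample average approximation (MUR-SAA) approximates a contextual stochastic program by a worst case over distributions of a continuous regression function. Tsang, Shehadeh, and Bayraksan (2026) proved that it is stable under changes of the ambiguity set when the cost is Lipschitz and the feasible set is compact. Under further conditions on the estimators, the sample, and the radii, they also proved consistency and finite-sample error bounds. We give a short proof of all these guarantees with no additional assumption. For stability, we write each admissible regression function as a center plus a scaled perturbation and reuse that perturbation at the other center. One inequality then handles both sample robust sets and Wasserstein balls. For $p$-Wasserstein balls, it improves a Hölder bound to a sharp Lipschitz bound. The statistical guarantees follow from a separate pathwise inequality that does not use the stability theorem.

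**Keywords:** Contextual stochastic optimization; Model uncertainty; Distributionally robust optimization; Stability analysis; Coupling

## 1. Introduction

Our starting point is the contextual stochastic optimization (CSO) problem

$$
v^\star(z):=\inf_{x\in\mathcal X}\ \mathbb E\,[c(x,\xi)\mid Z=z]. \tag{1}
$$

The decision $x$ ranges over $\mathcal X\subseteq\mathbb R^{d_x}$, and $c$ is its cost. The uncertain vector $\xi$ lies in a closed convex set $\Xi\subseteq\mathbb R^{d_\xi}$, and the covariate $Z$ lies in a compact set $\mathcal Z\subseteq\mathbb R^{d_z}$. Their joint law is known only through observations $\{(z^i,\widehat\xi^i)\}_{i=1}^N$.

Residuals-based methods fit a regression function and add its residuals to the prediction at $z$ to obtain scenarios (Ban et al., 2019; Deng and Sen, 2022). Kannan et al. (2025) analyzed the resulting empirical residuals-based sample average approximation (ER-SAA). Tsang, Shehadeh, and Bayraksan (2026), henceforth TSB, introduced MUR-SAA, which also hedges against the choice of the regression function.

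The main result of TSB is a three-part guarantee for MUR-SAA: stability (their Theorems 3–4, built on Theorems 1–2), consistency (Theorems 5–7), and finite-sample accuracy (Theorems 8–10). Their proof bounds Hausdorff distances between ambiguity sets, with a separate construction for each type of set. It invokes two propositions of Tsang and Shehadeh (2025), Kantorovich–Rubinstein duality, the existence of optimal transport plans, and the $p$-convexity of the Wasserstein distance. The statistical guarantees are then deduced from these Hausdorff bounds.

Several studies compare Wasserstein balls in other settings. Pichler and Xu (2022) gave the mixture argument that TSB adapt. For $p=1$ in Euclidean space, Guo (2026, Lemma 6.16 and Theorem 6.17) compared worst-case values directly, changing the radius by a mixture and then the center by the triangle inequality. For general $p$ in Euclidean space, Gim et al. (2026, Section 6.1) interpolated along an optimal coupling. They bounded the Hausdorff distance by the change in radius plus the $p$-Wasserstein distance between the centers.

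Two earlier devices are closest to our stability argument. Neufeld and Sester (2024) glued optimal couplings to carry a distribution from one ball to another. Wu et al. (2022), among others, wrote Wasserstein worst cases as suprema over additive perturbations. We combine the two by holding the normalized perturbation fixed, which changes the center and the radius in one step.

### 1.1. Summary of main contributions

We prove Theorems 1–10 of TSB under their assumptions or weaker ones. Throughout, the cost is uniformly Lipschitz in $\xi$, and the objectives are finite and continuous on a compact feasible set.

- **Stability.** On the space of continuous regression functions used by TSB, the single inequality (A.1) treats both types of ambiguity set. The proof needs no Hausdorff distance, duality, optimal plan, or case analysis. For every $p\in[1,\infty)$, the bound depends on the centers only through their $1$-Wasserstein distance.
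- **Consistency.** We compare every candidate estimator directly with the true regression function. It suffices that the radii and the weighted estimation error vanish, and that a uniform law of large numbers holds at the true function. The limits of misspecified models and their residual laws play no role.
- **Finite-sample guarantees.** Under the tail assumptions of TSB, one union bound gives their estimates. We do not condition on the model weights, which may depend on the data arbitrarily.

Beyond elementary facts, we import only the gluing lemma, stated in Appendix A.3. The computational reformulations in TSB are a separate matter and are not treated here.

### 1.2. Structure of the Paper

Section 2 recalls the model. Section 3 treats stability, and Section 4 treats the statistical guarantees. After each result we explain how the corresponding statements of TSB follow. Section 5 concludes, and Appendix A contains the proofs.

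### 1.3. Notation

Let $[M]=\{1,\dots,M\}$. We equip $\mathbb R^{d_\xi}$ with a norm in which the orthogonal projection $\operatorname{proj}_\Xi$ is nonexpansive, such as the Euclidean norm. TSB rely on the same property in their step (A.2b). As in their Section 3.2, $\mathcal F$ is the space of continuous maps $\mathcal Z\to\mathbb R^{d_\xi}$ with the supremum norm $\|\cdot\|_\infty$. It is a separable Banach space.

For $\phi:\mathcal X\to\mathbb R$, write $\|\phi\|_{\mathcal X}=\sup_{\mathcal X}|\phi|$, $v(\phi)=\inf_{\mathcal X}\phi$, and $\mathcal S(\phi)=\arg\min_{\mathcal X}\phi$. Let $d(x,B)$ be the distance from $x$ to a set $B$, and let $D(A,B)=\sup_{x\in A}d(x,B)$. We say that $\phi$ has *second-order growth* with constant $\tau>0$ if $\phi(x)\ge v(\phi)+\tau\,d(x,\mathcal S(\phi))^2$ on $\mathcal X$.

For Borel probability measures on $\mathcal F$ and $p\in[1,\infty)$, the distance $\mathsf d_{W,p}(\mathbb P,\mathbb Q)$ is the infimum of $(\mathbb E\|G-F\|_\infty^p)^{1/p}$ over couplings of $G\sim\mathbb P$ and $F\sim\mathbb Q$. Jensen's inequality gives $\mathsf d_{W,1}\le\mathsf d_{W,p}$. For measures on $\mathbb R^{d_\xi}$, the distance $\mathsf d_{\mathrm K}(\mathbb P,\mathbb Q)$ is the supremum of $|\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi|$ over $1$-Lipschitz functions $\varphi$ integrable under both.

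The symbols $\operatorname{Prob}$ and $\xrightarrow{p}$ refer to the randomness of the data. Data-dependent quantities are taken to be measurable. We use the conventions $\max\emptyset=0$, $0\cdot\infty=0$, and $a/0=\infty$ for $a>0$.

## 2. The MUR-SAA Model

### 2.1. The R-SP and ER-SAA Formulations

Fix $z\in\mathcal Z$. For a function $f:\mathcal Z\to\mathbb R^{d_\xi}$ and a residual law $\mathbb P_\varepsilon$, define

$$
h(f,\mathbb P_\varepsilon;x):=\mathbb E_{\mathbb P_\varepsilon}\Big[c\big(x,\operatorname{proj}_\Xi(f(z)+\varepsilon)\big)\Big],
$$

$$
\widehat h_N(f;x):=\frac1N\sum_{i=1}^N c\Big(x,\operatorname{proj}_\Xi\big(f(z)+\widehat\xi^i-f(z^i)\big)\Big).
$$

These are the objectives of the residuals-based stochastic program (R-SP) and of ER-SAA. We drop the argument $x$ when we mean the whole function on $\mathcal X$.

Let $\mathbb P_\varepsilon^f$ be the law of $\xi-f(Z)$, and put $h^\star(f):=h(f,\mathbb P_\varepsilon^f)$. Following TSB, we assume that $\xi=f^\star(Z)+\varepsilon$, where $\varepsilon$ has mean zero and is independent of $Z$. For almost every $z$, the objective of (1) is then

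$$
g:=h^\star(f^\star).
$$

### 2.2. The MUR-SAA Formulation

Given a nonempty set $\mathcal P$ of probability measures on $\mathcal F$, MUR-SAA minimizes

$$
\Phi_N(\mathcal P;x):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{f\sim\mathbb P}\big[\widehat h_N(f;x)\big] \tag{2}
$$

over $x\in\mathcal X$. TSB study two choices of $\mathcal P$.

**Definition 2.1 (Sample robust set).** For a probability vector $(w_m)_{m\in[M]}$, centers $\widetilde f_m\in\mathcal F$, and radii $r_m\ge0$, this is the set of measures $\sum_m w_m\delta_{f_m}$ with $f_m\in\mathcal F$ and $\|f_m-\widetilde f_m\|_\infty\le r_m$ for all $m$.

**Definition 2.2 ($p$-Wasserstein ball).** For a center $\mathbb Q$ and a radius $r\ge0$, this is the set of probability measures $\mathbb P$ on $\mathcal F$ with $\mathsf d_{W,p}(\mathbb P,\mathbb Q)\le r$.

## 3. Quantitative Stability Analysis

We use two standing assumptions.

**Assumption 1.** There is $L>0$ such that $c(x,\cdot)$ is $L$-Lipschitz on $\Xi$ for every $x\in\mathcal X$.

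**Assumption 2.** The set $\mathcal X$ is nonempty and compact. The objective functions under consideration are finite and continuous on $\mathcal X$, and the expectations defining them converge absolutely. For random data, this holds almost surely.

Assumption 1 is Assumption 1(b) of TSB, with $L=L_\xi$. Assumption 2 follows from their Assumption 2, together with their Assumptions 1(a) and 1(c) for $h$ and $\widehat h_N$, and their Assumption 3 for $\Phi_N$. Indeed, those conditions make the integrands integrable at one point and Lipschitz in $x$ with an integrable constant. For $\Phi_N$, they do so uniformly over the ambiguity set.

### 3.1. Quantitative Stability Analysis of the R-SP Model

The two lemmas below are standard (cf. Rachev and Römisch, 2002; Shapiro et al., 2014; Kannan et al., 2025), and TSB use versions of both. We prove them in the appendix to keep the argument self-contained.

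**Lemma 1.** *Under Assumptions 1–2, for functions $f,f':\mathcal Z\to\mathbb R^{d_\xi}$ and residual laws $\mathbb P_\varepsilon,\mathbb P'_\varepsilon$,*

$$
\|h(f,\mathbb P_\varepsilon)-h(f',\mathbb P'_\varepsilon)\|_{\mathcal X}\le L\big[\|f(z)-f'(z)\|+\mathsf d_{\mathrm K}(\mathbb P_\varepsilon,\mathbb P'_\varepsilon)\big], \tag{3}
$$

$$
\|\widehat h_N(f)-\widehat h_N(f')\|_{\mathcal X}\le 2L\|f-f'\|_\infty. \tag{4}
$$

**Lemma 2.** *Let $\phi$ and $\psi$ be continuous on a nonempty compact set $\mathcal X$, with $\|\phi-\psi\|_{\mathcal X}\le\Delta$. Then:*

*(i) $|v(\phi)-v(\psi)|\le\Delta$, and $0\le\phi(x)-v(\phi)\le2\Delta$ for all $x\in\mathcal S(\psi)$.*

*(ii) If $\phi$ has second-order growth with constant $\tau$, then $D(\mathcal S(\psi),\mathcal S(\phi))\le\sqrt{2\Delta/\tau}$.*

*(iii) For each $\eta>0$ there is $\gamma>0$, depending only on $\phi$ and $\eta$, such that $\Delta<\gamma$ implies $D(\mathcal S(\psi),\mathcal S(\phi))\le\eta$.*

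Let $\Delta$ be the right side of (3) or (4). Theorems 1 and 2 of TSB, respectively, bound the change in optimal value by $\Delta$ and, under second-order growth, the deviation of the solutions by $\sqrt{3\Delta/\tau}$. Both follow from Lemmas 1–2.

### 3.2. Quantitative Stability Analysis of the MUR-SAA Model

We now vary the ambiguity set while holding the data fixed.

**Theorem 1.** *Suppose Assumptions 1–2 hold, and consider either of the following cases.*

*(a) For $j\in\{1,2\}$, $\mathcal P_j$ is the sample robust set on $\mathcal F$ with centers $\widetilde f_{j,m}$, radii $r_{j,m}$, and common weights $w_m$. Set*

$$
\Delta:=2L\sum_{m=1}^M w_m\Big(\|\widetilde f_{1,m}-\widetilde f_{2,m}\|_\infty+|r_{1,m}-r_{2,m}|\Big).
$$

*(b) For $j\in\{1,2\}$, $\mathcal P_j$ is the $p$-Wasserstein ball on $\mathcal F$ with center $\mathbb Q_j$ and radius $r_j$, where $p\in[1,\infty)$. Set*

$$
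\Delta:=2L\Big(\mathsf d_{W,1}(\mathbb Q_1,\mathbb Q_2)+|r_1-r_2|\Big).
$$

*Write $\phi_j=\Phi_N(\mathcal P_j)$. Then:*

*(i) $|v(\phi_1)-v(\phi_2)|\le\|\phi_1-\phi_2\|_{\mathcal X}\le\Delta$.*

*(ii) If $\phi_1$ has second-order growth with constant $\tau$, then $D(\mathcal S(\phi_2),\mathcal S(\phi_1))\le\sqrt{2\Delta/\tau}$.*

Theorems 3–4 of TSB give the bounds $\Delta'$ for the values and $\sqrt{3\Delta'/\tau}$ for the solutions, with $\Delta'$ as below. (We read their growth condition with the expectation in (2) included, as their proof does.) To recover them, we check that $\Delta\le\Delta'$.

In case (a), $\Delta'$ has the maximum over $m$ in place of our weighted average. In case (b), with $W=\mathsf d_{W,p}(\mathbb Q_1,\mathbb Q_2)$,

$$
\Delta'=2L\max\big\{(r_1+W)^p-r_2^p,\ (r_2+W)^p-r_1^p\big\}^{1/p}.
$$

By symmetry we may assume $r_1\ge r_2$. Put $a=W+r_1-r_2\ge0$. Then $a^p\le(a+r_2)^p-r_2^p=(r_1+W)^p-r_2^p$, so $\Delta\le2La\le\Delta'$.

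**Example 3.1.** The bound in part (i) is attained. Take $\Xi=\mathbb R$, $\mathcal Z=[-1,1]$, $c(x,\xi)=L\xi$, $z=1$, and the single observation $(z^1,\widehat\xi^1)=(-1,0)$. Then $\widehat h_1(f;x)=L[f(1)-f(-1)]$.

Let $u(t)=t$. By (4), the worst case over the ball with center $\delta_{au}$ and radius $r$ is at most $2L(a+r)$, and $\delta_{(a+r)u}$ attains this value. The same holds for the sample robust set with $M=1$. Equality therefore holds in (i) whenever $a_1\ge a_2$ and $r_1\ge r_2$. For $p=2$, $r_1=r_2=1$, and $a_1-a_2=b>0$, the value changes by $2Lb$, whereas $\Delta'=2L\sqrt{b^2+2b}$.

**Remark 1.** The proof of Theorem 1 uses the linear structure of $\mathcal F$, the space on which Theorems 3–4 of TSB are stated. Their Remark 2 suggests an extension to arbitrary Polish parameter spaces, which we do not claim. Some restriction is necessary: on a class of two functions, the sample robust worst case can jump when the radius reaches the distance between them.

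## 4. Asymptotic and Finite-Sample Properties

From now on, fix a covariate $z$ for which $g$ is the objective of (1). Almost every $z$ qualifies. Let $\widehat f_{1,N},\dots,\widehat f_{M,N}\in\mathcal F$ be candidate estimators, let $(\widehat w_{m,N})_{m\in[M]}$ be a data-dependent probability vector, and put $\widehat{\mathbb P}_N=\sum_m\widehat w_{m,N}\delta_{\widehat f_{m,N}}$.

We allow any nonempty ambiguity set $\mathcal P_N$ and any possibly random $\rho_N\ge0$ such that

$$
\mathsf d_{W,1}(\mathbb P,\widehat{\mathbb P}_N)\le\rho_N\qquad\text{for all }\mathbb P\in\mathcal P_N. \tag{5}
$$

This covers the three models that TSB treat separately.

| Ambiguity set | $\rho_N$ | Why (5) holds | Theorems of TSB |
|---|---|---|---|
| $\{\widehat{\mathbb P}_N\}$ (model averaging) | $0$ | Immediate | 5 and 8 |
| Sample robust set with centers $\widehat f_{m,N}$, weights $\widehat w_{m,N}$, and radii $r_{m,N}$ | $\max_m r_{m,N}$ | Couple $f_m$ with $\widehat f_{m,N}$ | 6 and 9 |
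| $p$-Wasserstein ball with center $\widehat{\mathbb P}_N$ and radius $r_N$ | $r_N$ | $\mathsf d_{W,1}\le\mathsf d_{W,p}$ | 7 and 10 |

Let $\widehat v_N$ and $\widehat{\mathcal X}_N$ be the optimal value and solution set of $\Phi_N(\mathcal P_N)$. Write $v^\star=v(g)$, $\mathcal X^\star=\mathcal S(g)$, and

$$
\Delta_N:=\|\Phi_N(\mathcal P_N)-g\|_{\mathcal X}.
$$

Both statistical guarantees rest on the next inequality. Its radius term is the familiar Lipschitz bound for a Wasserstein worst case (cf. Kuhn et al., 2019, Theorem 5).

**Proposition 1.** *Under Assumptions 1–2 and condition (5), almost surely,*

$$
\Delta_N\le2L\rho_N+\sum_{m=1}^M\widehat w_{m,N}\,\|\widehat h_N(\widehat f_{m,N})-g\|_{\mathcal X}. \tag{6}
$$

### 4.1. Asymptotic Convergence

For a single estimator, Kannan et al. (2025) compare ER-SAA with the sample average built from $f^\star$. We make this comparison in every term of (6), including those of the misspecified models.

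**Assumption 3.** As $N\to\infty$:

(a) $\sum_m\widehat w_{m,N}\|\widehat f_{m,N}-f^\star\|_\infty\xrightarrow{p}0$;

(b) $\|\widehat h_N(f^\star)-g\|_{\mathcal X}\xrightarrow{p}0$.

This follows from Assumptions 4–5 of TSB. Their Assumption 4 provides functions $f_m^\star\in\mathcal F$ with $\|\widehat f_{m,N}-f_m^\star\|_\infty\xrightarrow{p}0$ and $\|f_m^\star-f^\star\|_\infty<\infty$. It also provides a nonempty set $\mathcal M_0\subseteq[M]$ on which $f_m^\star=f^\star$ and whose total weight tends to one in probability. The sum in (a) is therefore at most

$$
\max_m\|\widehat f_{m,N}-f_m^\star\|_\infty+\Big(\max_m\|f_m^\star-f^\star\|_\infty\Big)\sum_{m\notin\mathcal M_0}\widehat w_{m,N}\xrightarrow{p}0.
$$

Since $\mathcal M_0\neq\emptyset$, we have $f^\star\in\mathcal F$. Part (b) is thus the case $f=f^\star$ of their Assumption 5, which requires $\|\widehat h_N(f)-h^\star(f)\|_{\mathcal X}\xrightarrow{p}0$ for every $f\in\mathcal F$.

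**Theorem 2.** *Suppose Assumptions 1–3 and condition (5) hold, and $\rho_N\xrightarrow{p}0$. Then*

$$
\text{(i) }\ \widehat v_N\xrightarrow{p}v^\star,\qquad
\text{(ii) }\ D(\widehat{\mathcal X}_N,\mathcal X^\star)\xrightarrow{p}0,\qquad
\text{(iii) }\ \sup_{x\in\widehat{\mathcal X}_N}g(x)\xrightarrow{p}v^\star.
$$

The three rows of the table give Theorems 5–7 of TSB.

### 4.2. Finite-Sample Guarantees

Fix nonrandom functions $f_1^\star,\dots,f_M^\star\in\mathcal F$ and a possibly empty set $\mathcal M_0\subseteq[M]$ on which $f_m^\star=f^\star$. The misspecification constant of TSB is

$$
V:=L\max_{m\notin\mathcal M_0}\Big\{\|f_m^\star(z)-f^\star(z)\|+\mathsf d_{\mathrm K}\big(\mathbb P_\varepsilon^{f_m^\star},\mathbb P_\varepsilon^{f^\star}\big)\Big\}.
$$

The next assumption consists of their Assumption 6 and their Assumption 7 restricted to $f_1^\star,\dots,f_M^\star$. Constants may depend on $z$.

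**Assumption 4.** For all $m\in[M]$, $N\in\mathbb N$, and $t>0$,

$$
\operatorname{Prob}\big(\|\widehat f_{m,N}-f_m^\star\|_\infty>t\big)\le K_m(t)\,e^{-\beta_m(N,t)},
$$

$$
\operatorname{Prob}\big(\|\widehat h_N(f_m^\star)-h^\star(f_m^\star)\|_{\mathcal X}>t\big)\le K'_m(t)\,e^{-\beta'_m(N,t)}.
$$

Here all constants are positive, and $\beta_m(N,t),\beta'_m(N,t)\to\infty$ as $N\to\infty$.

Define

$$
\overline K(t):=\sum_{m=1}^M\Big[K_m\big(\tfrac{t}{6L}\big)+K'_m\big(\tfrac t3\big)\Big],\qquad
\overline\beta(N,t):=\min_{m\in[M]}\min\Big\{\beta_m\big(N,\tfrac{t}{6L}\big),\ \beta'_m\big(N,\tfrac t3\big)\Big\}.
$$

Both are positive, and $\overline\beta(N,t)\to\infty$ for each $t>0$.

**Theorem 3.** *Suppose Assumptions 1, 2, and 4 and condition (5) hold. Let $\kappa$ and $N$ be such that $t:=\kappa-2L\operatorname{ess\,sup}\rho_N>0$. Then*

$$
\operatorname{Prob}\big(|\widehat v_N-v^\star|>\kappa\big)\le\operatorname{Prob}(\Delta_N>\kappa)\le\overline K(t)\,e^{-\overline\beta(N,t)}+\operatorname{Prob}\Big(\sum_{m\notin\mathcal M_0}\widehat w_{m,N}>\frac{t}{3V}\Big). \tag{7}
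$$

In the first row of the table, $t=\kappa$ and (7) is Theorem 8 of TSB. In the other two rows, $t$ is their constant $R_N^c$, which their conditions on the radii make positive. There (7) gives their Theorems 9–10. By Lemma 2(i), the right side of (7) also bounds the probability that some MUR-SAA solution has a true optimality gap above $2\kappa$.

**Remark 2.** The split into estimation, sampling, and misspecification errors in our proof of Theorem 3 is taken from TSB. They condition on the weights and, in their steps (A.23c) and (A.24c), apply the unconditional tail bounds to conditional probabilities. That needs further justification when the weights and estimators come from the same data. We bound each model's error before averaging, so the issue does not arise.

## 5. Conclusion

For Lipschitz costs on a compact feasible set, the guarantees of TSB reduce to two short comparisons. Reusing one normalized perturbation at two centers gives stability, with a sharp bound on the optimal values. Comparing MUR-SAA with the weighted average of its ER-SAA objectives gives consistency and the finite-sample bounds under the stated statistical assumptions. The second comparison uses only condition (5), so it also applies to nonempty subsets of the ambiguity sets considered here, such as parametric subfamilies.

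## Appendix A. Mathematical Proofs

### Appendix A.1. Proof of Lemma 1

*Proof.* Fix $x$. Since the projection is nonexpansive, $\bar c(y):=c(x,\operatorname{proj}_\Xi y)$ is $L$-Lipschitz on $\mathbb R^{d_\xi}$.

For (3), replacing $f(z)$ by $f'(z)$ changes the integrand by at most $L\|f(z)-f'(z)\|$. The new integrand $\varepsilon\mapsto\bar c(f'(z)+\varepsilon)$ is $L$-Lipschitz. Replacing $\mathbb P_\varepsilon$ by $\mathbb P'_\varepsilon$ therefore changes its expectation by at most $L\,\mathsf d_{\mathrm K}(\mathbb P_\varepsilon,\mathbb P'_\varepsilon)$.

For (4), each point $f(z)+\widehat\xi^i-f(z^i)$ moves by at most $2\|f-f'\|_\infty$ when $f$ is replaced by $f'$. Apply $\bar c$ and average over $i$. □

### Appendix A.2. Proof of Lemma 2

*Proof.* Taking infima in $\psi-\Delta\le\phi\le\psi+\Delta$ gives $|v(\phi)-v(\psi)|\le\Delta$. For $x\in\mathcal S(\psi)$, we then have $\phi(x)\le v(\psi)+\Delta\le v(\phi)+2\Delta$. This proves (i). Under second-order growth, it gives $\tau\,d(x,\mathcal S(\phi))^2\le2\Delta$, which is (ii).

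For (iii), the set $\{x\in\mathcal X:d(x,\mathcal S(\phi))\ge\eta\}$ is compact and contains no minimizer of $\phi$. Hence $\phi-v(\phi)\ge2\gamma$ on it for some $\gamma>0$. If $\Delta<\gamma$, part (i) shows that it contains no point of $\mathcal S(\psi)$. □

### Appendix A.3. Proof of Theorem 1

We use the gluing lemma (Villani, 2003, Lemma 7.6): *if $\mu_1,\mu_2,\mu_3$ are Borel probability measures on Polish spaces, $\pi_{12}$ couples $\mu_1$ with $\mu_2$, and $\pi_{23}$ couples $\mu_2$ with $\mu_3$, then there is a random triple $(Y_1,Y_2,Y_3)$ with $(Y_1,Y_2)\sim\pi_{12}$ and $(Y_2,Y_3)\sim\pi_{23}$.*

*Proof.* Fix $x\in\mathcal X$ and $\mathbb P\in\mathcal P_1$, and write $H=\widehat h_N(\cdot\,;x)$. It suffices to show that $\mathbb E_{\mathbb P}H\le\phi_2(x)+\Delta$. Taking the supremum over $\mathbb P$ and exchanging the indices then gives $\|\phi_1-\phi_2\|_{\mathcal X}\le\Delta$, and Lemma 2 gives the rest.

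By (4), for all $f_1,f_2,u\in\mathcal F$ and $s_1,s_2\ge0$,

$$
H(f_1+s_1u)\le H(f_2+s_2u)+2L\big(\|f_1-f_2\|_\infty+|s_1-s_2|\,\|u\|_\infty\big). \tag{A.1}
$$

*Sample robust sets.* The atoms of $\mathbb P$ can be written as $\widetilde f_{1,m}+r_{1,m}u_m$ with $\|u_m\|_\infty\le1$. With the same weights, the atoms $\widetilde f_{2,m}+r_{2,m}u_m$ define a member of $\mathcal P_2$. Averaging (A.1) with the weights $w_m$ proves the claim.

*Wasserstein balls.* Fix $s>r_1$ and any coupling $\pi$ of $\mathbb Q_1$ and $\mathbb Q_2$. Since $\mathsf d_{W,p}(\mathbb P,\mathbb Q_1)<s$, there are $G\sim\mathbb P$ and $F_1\sim\mathbb Q_1$ with $\mathbb E\|G-F_1\|_\infty^p\le s^p$. By gluing, we may adjoin $F_2$ with $(F_1,F_2)\sim\pi$.

Put $U=(G-F_1)/s$. Then $G=F_1+sU$ and $\mathbb E\|U\|_\infty^p\le1$, so also $\mathbb E\|U\|_\infty\le1$. The law of $F_2+r_2U$ belongs to $\mathcal P_2$, as its coupling with $F_2$ shows. Taking expectations in (A.1) gives

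$$
\mathbb E_{\mathbb P}H\le\phi_2(x)+2L\big(\mathbb E_\pi\|F_1-F_2\|_\infty+|s-r_2|\big).
$$

Let $s\downarrow r_1$ and take the infimum over $\pi$. □

### Appendix A.4. Proof of Proposition 1

*Proof.* Fix $x$ and $\mathbb P\in\mathcal P_N$. For any coupling $(G,F)$ of $\mathbb P$ and $\widehat{\mathbb P}_N$, inequality (4) gives

$$
\big|\mathbb E\,\widehat h_N(G;x)-\mathbb E\,\widehat h_N(F;x)\big|\le2L\,\mathbb E\|G-F\|_\infty.
$$

Take the infimum over couplings and use (5). Then $\mathbb E_{\mathbb P}[\widehat h_N(f;x)]$ lies within $2L\rho_N$ of $\sum_m\widehat w_{m,N}\widehat h_N(\widehat f_{m,N};x)$, and so does its supremum over $\mathbb P\in\mathcal P_N$. Subtracting $g(x)=\sum_m\widehat w_{m,N}\,g(x)$ gives (6). □

### Appendix A.5. Proof of Theorem 2

*Proof.* Insert $\widehat h_N(f^\star)$ into each term of (6) and apply (4):

$$
\Delta_N\le2L\rho_N+2L\sum_{m=1}^M\widehat w_{m,N}\|\widehat f_{m,N}-f^\star\|_\infty+\|\widehat h_N(f^\star)-g\|_{\mathcal X}\xrightarrow{p}0.
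$$

Now apply Lemma 2 with $\phi=g$ and $\psi=\Phi_N(\mathcal P_N)$. Its part (i) gives assertions (i) and (iii). For each $\eta>0$, its part (iii) supplies a nonrandom $\gamma>0$ with

$$
\operatorname{Prob}\big(D(\widehat{\mathcal X}_N,\mathcal X^\star)>\eta\big)\le\operatorname{Prob}(\Delta_N\ge\gamma)\to0,
$$

which is assertion (ii). □

### Appendix A.6. Proof of Theorem 3

*Proof.* The first inequality in (7) follows from Lemma 2(i). For the second, consider the event on which, for all $m\in[M]$,

$$
\|\widehat f_{m,N}-f_m^\star\|_\infty\le\frac{t}{6L},\qquad
\|\widehat h_N(f_m^\star)-h^\star(f_m^\star)\|_{\mathcal X}\le\frac t3,\qquad
V\sum_{k\notin\mathcal M_0}\widehat w_{k,N}\le\frac t3.
$$

By Assumption 4 and the union bound, its complement has probability at most the right side of (7).

On this event, pass from $\widehat h_N(\widehat f_{m,N})$ to $g$ through $\widehat h_N(f_m^\star)$ and $h^\star(f_m^\star)$. Using (4) for the first step and (3) for the last, we obtain

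$$
\|\widehat h_N(\widehat f_{m,N})-g\|_{\mathcal X}\le\frac t3+\frac t3+V\,\mathbf 1\{m\notin\mathcal M_0\}.
$$

The weights sum to one, so (6) gives $\Delta_N\le2L\rho_N+t\le\kappa$ almost surely on this event. □
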